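# Limits of Minimal Weight Perturbations in Deep Networks: Three Linear Layers Admit No Efficient Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The smallest change to one weight matrix that produces a prescribed network output has a closed form (Evans & Tanner, 2026). For three weight matrices, the size of the smallest change is shown to be NP-hard to approximate within $2^{w^k}$, where $w$ is the network width and $k$ is any constant. This holds for linear networks in which one logit of one sample is to change, and persists if that sample need only change its label. Every polynomial factor remains hard when all numbers are polynomially bounded, and the result carries over to ReLU, LeakyReLU, tanh and GELU networks. For linear networks the threshold is sharp: two perturbed layers admit a polynomial-factor approximation, and three admit a constant-factor approximation if no other samples have to be preserved.

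## 1. Introduction

The weights of a trained network are often altered after training, by compression, by repair or by an attacker. The smallest alteration that changes one prediction and leaves the others intact measures how easily a hidden behaviour can be switched on. Evans & Tanner (2026), cited below as [ET], solve this problem exactly for one perturbed layer. For several layers they give a margin–Lipschitz lower bound, a Jacobian-based estimate, and the fact that freeing more layers cannot increase the minimum. They obtain no multi-layer formula, but in their experiments the exact and Lipschitz quantities have the same order. It is natural to hope that some efficiently computable expression always gives the multi-layer minimum to within a moderate factor.

We prove that no such expression exists unless P = NP. The obstruction appears in a product of three fully connected matrices, with every weight free to move and all weights penalised equally. We then show that the third layer and the preserved samples are both needed. For linear networks with $s$ samples, the resulting picture is as follows.

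| Perturbed layers | Requirement | Accuracy in polynomial time |
|---|---|---|
| one | prescribed outputs | exact [ET] |
| two | prescribed outputs | factor $\sqrt{2s}$ (Prop. 4.1) |
| three | one label changes, no other samples | factor 7 (Prop. 4.2) |
| **three** | **one logit or label changes, other samples preserved** | **factor $2^{w^k}$ is NP-hard (Cor. 3.2)** |

Related work is discussed in App. A.1, and the proofs follow it.

## 2. Preliminaries

**Model 2.1 (Feedforward network).** A network of depth $M$ has weights $\theta=(W_1,\dots,W_M)$ and an entrywise activation $\sigma$. On a matrix $X$ of $s$ samples its logits are
$$h(X;\theta)=W_M\,\sigma(W_{M-1}\cdots\sigma(W_1X))\in\mathbb R^{c\times s}.$$
As in [ET], layers may carry fixed biases, which the notation suppresses. The network is *linear* if $\sigma$ is the identity and there are no biases. The *margin* of a sample $\mathbf x$ of class $t$ is $\gamma(\mathbf x;\theta)=h(\mathbf x;\theta)_t-\max_{i\ne t}h(\mathbf x;\theta)_i$.

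We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\max}$ for the largest absolute entry. For $\Delta\theta=(\Delta_1,\dots,\Delta_M)$, put
$$\|\Delta\theta\|_2=\Big(\sum_l\|\Delta_l\|_F^2\Big)^{1/2},\qquad \|\Delta\theta\|_{\rm op}=\max_l\|\Delta_l\|\le\|\Delta\theta\|_2 .$$

**Definition 2.2 (Admissible activation).** A continuous $\sigma$ is *admissible* if one of the following holds.

- **(I)** $\sigma(z)=z$ for $z\ge0$. Examples are the identity, ReLU and LeakyReLU.
- **(II)** $\sigma$ is $C^2$ near $0$, $\sigma(0)=0$, and $\sigma'(0)$ is a non-zero rational. Examples are tanh and GELU.

## 3. Hardness of the Minimal Weight Perturbation in Three Layers

A small example shows what a single-layer analysis misses. Take a linear network with one neuron in each of two hidden layers, and let $W_1=0$, $W_2=g$, $W_3=0$. No single layer can affect the output. However, the joint change $\Delta_1=\mathbf a^\top$, $\Delta_3=\mathbf b$ adds $g\,\mathbf b\mathbf a^\top$ to the end-to-end map, so for large $g$ one rank-one matrix is almost free. Our construction surrounds such a dormant path with weights for which a useful pair $(\mathbf a,\mathbf b)$ must encode a satisfying assignment.

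### 3.1 Problem Set-Up

Let $Y=h(X;\theta)$ and let $\tilde Y$ be a target. Problem (2) of [ET] asks for
$$\rho=\min\{\|\Delta\theta\|_2:\ h(X;\theta+\Delta\theta)=\tilde Y\}.\tag{1}$$
An instance is given by $\theta$, $X$ and $\tilde Y-Y$. We also consider a version that does not depend on the choice of target logits. For a distinguished sample $\mathbf x$, let $\rho_{\rm lab}$ be the least $\|\Delta\theta\|_2$ for which $\gamma(\mathbf x;\theta+\Delta\theta)\le0$ and the outputs on all other samples are unchanged.

We reduce from *positive one-in-three satisfiability*. A formula $\varphi$ is a list of $m\ge1$ triples of distinct variables from $x_1,\dots,x_n$. It is satisfiable if some $x\in\{0,1\}^n$ gives every triple the sum 1. Deciding this is NP-complete (Schaefer, 1978).

**Theorem 3.1 (Arbitrary Gap for a Single Edited Sample in a Three-Layer Network).** *Fix an admissible $\sigma$. Given $\varphi$ and an integer $\Gamma\ge1$, one can construct in time polynomial in $n+m+\log\Gamma$:*

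- *a three-layer network $\theta$ and samples $X$, all of whose dimensions are $O(n+m)$ and independent of $\Gamma$;*
- *a sample $\mathbf x$ of $X$ with predicted class $t$, and a target $\tilde Y$ that differs from $Y$ in one entry and assigns $\mathbf x$ to a class $p\neq t$;*
- *a number $\varepsilon>0$.*

*All data are rational, with numerators and denominators at most $((n+m)\Gamma)^{O(1)}$, and*
$$\boxed{\begin{aligned}\varphi\text{ satisfiable}&\ \Longrightarrow\ \rho_{\rm lab}\le\rho\le\varepsilon,\\ \varphi\text{ unsatisfiable}&\ \Longrightarrow\ \rho\ge\rho_{\rm lab}>\Gamma\varepsilon .\end{aligned}}$$
*Both implications also hold with $\|\cdot\|_{\rm op}$ in place of $\|\cdot\|_2$. No biases are needed if $\sigma$ is the identity or of type (II).*

The proof is in App. A.2–A.5.

### 3.2 Consequences for Robustness Guarantees

Let $w$ be the largest of the layer widths and the number of samples. Since $w$ does not depend on $\Gamma$, we may take $\Gamma=2^{w^k}$ or $\Gamma=w^k$.

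**Corollary 3.2 (No Efficient Approximation).** *Fix $k$ and an admissible $\sigma$. For three-layer networks it is NP-hard to approximate $\rho$ or $\rho_{\rm lab}$ within a factor $2^{w^k}$. It is NP-hard to approximate them within $w^k$ even when all numerators and denominators are bounded by a polynomial in $w$.*

The entrywise $\ell_p$ norms differ by factors polynomial in $w$, so the corollary holds for each of them. It also limits every refinement of the margin–Lipschitz bound [ET, Thm. 4.1]. Unless P = NP, any valid lower bound on $\rho_{\rm lab}$ that can be computed in polynomial time is exponentially too small on some three-layer linear networks, however it uses the preserved samples.

For the other two quantities in [ET], the failure is unconditional.

**Remark 3.3 (Single-layer and Jacobian estimates).** In the linear instances, the linearised constraint $J\Delta\theta=\tilde Y-Y$ is solvable, where $J$ is the parameter Jacobian. Every solution has norm greater than $\Gamma\varepsilon$, whether or not $\varphi$ is satisfiable. For satisfiable $\varphi$, the Jacobian estimate and all three single-layer minima therefore exceed $\rho$ by a factor greater than $\Gamma$.

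### 3.3 Generalisation to Other Depths and Dependence on Conditioning

**Remark 3.4 (Greater depth).** The linear case of Thm. 3.1 holds at every fixed depth $M\ge3$, with all $M$ layers perturbed.

**Remark 3.5 (Conditioning).** Consider three-layer linear instances with $X=I$, $\|W_l\|\le1$, $\rho\le1$ and $W_3W_2$ of full row rank. Put $\kappa=\|(W_3W_2)^\dagger\|$. The first-layer pseudoinverse solution approximates $\rho$ within $7\kappa$, while approximation within $\kappa^{1/300}$ is NP-hard. An efficient method might therefore improve the exponent of $\kappa$ in the single-layer guarantee, but it cannot remove the polynomial dependence unless P = NP.

The three remarks are proved in App. A.6.

## 4. Approximable Special Cases

The next two statements show that the linear case of Thm. 3.1 fails if either the third layer or the preserved samples are removed. Their proofs use classical tools and are given in App. B.

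**Proposition 4.1 (Two Perturbed Layers).** *Suppose that only two specified layers of a linear network, of any depth, may be perturbed. Let $\rho_{\rm op}$ be the optimum of (1) in the norm $\|\cdot\|_{\rm op}$. For rational data, $\rho_{\rm op}$ can be computed in polynomial time, and*
$$\rho_{\rm op}\le\rho\le\sqrt{2s}\,\rho_{\rm op}.$$

**Proposition 4.2 (No Preserved Samples).** *Let a linear network assign $\mathbf x$ to class $t$, with*
$$m_i=(\mathbf e_t-\mathbf e_i)^\top W_M\cdots W_1\mathbf x>0\qquad(i\ne t).$$
*For non-empty $I\subseteq\{1,\dots,M\}$, deleting the factors $W_l$ with $l\in I$ splits this product into $|I|+1$ pieces. Let $c_{i,I}$ be the product of their norms, where an empty piece has norm 1. Put $r_*=\min_{i,I}(m_i/c_{i,I})^{1/|I|}$. Then*
$$(2^{1/M}-1)\,r_*\le\min\{\|\Delta\theta\|_{\rm op}:\gamma(\mathbf x;\theta+\Delta\theta)\le0\}\le r_* .$$
*The upper bound is achieved with updates of rank at most one. For $M=3$, the minimum in $\|\cdot\|_2$ is therefore determined within a factor $\sqrt3/(2^{1/3}-1)<7$.*

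## 5. Conclusion

We have located the point at which the single-layer theory of minimal weight perturbations stops extending. In linear networks, two layers can be handled to within a polynomial factor. Three cannot be handled even to within an exponential factor, unless P = NP, although only one sample is edited. The result is a worst-case statement: the networks are ill-conditioned, as Remark 3.5 shows they must be, and their number of classes grows. Any general guarantee of the agreement observed in [ET] must therefore use further properties of trained weights. The best exponent of $\kappa$ remains open.

## A. Hardness Result: Additional Details

### A.1 Related Work

The closest result to Thm. 3.1 that we know is by Wurm (2026, Thm. 6.4). He proves that verification under parameter uncertainty is $\exists\mathbb R$-complete for networks of identity nodes. In his model each parameter has its own interval, so individual weights can be frozen, and the question is one of exact feasibility. Here a single norm ball governs three full matrices, and hardness survives an exponential enlargement of that ball.

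Minimal modification of one layer was studied by Goldberger et al. (2020), and Refaeli & Katz (2021) give a heuristic search for several layers. Elser (2016) treats the two-factor problem by an iterative method. Hardness results for input perturbations of ReLU networks (Katz et al., 2017; Weng et al., 2018) rely on the choice of activation pattern. In our ReLU instances that pattern is constant throughout the relevant ball.

In robust control, Poljak & Rohn (1993) and Fu (1997) prove hardness and inapproximability using a growing number of scalar uncertainties. Gillis & Glineur (2011) prove that rank-one approximation is hard under entrywise weights. Problem (1) offers no such entrywise control, and the main work below is to simulate it with three unstructured blocks. Expressing many linear conditions through a few block equations, as in App. A.2, is a standard device in the theory of matrix problems; compare Gelfand & Ponomarev (1970).

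The results of Sec. 4 are included to establish sharpness. Prop. 4.1 follows the pattern of exact scaling bounds for few uncertainty blocks (Doyle, 1982). Lemma B.1 is a subspace form of the lemma of Yuan (1990), derived from the classical decomposition of a pair of forms (Lancaster & Rodman, 2005). The use of sign symmetry in Prop. 4.2 is related to Yu et al. (2022, Lemma 6.2).

### A.2 Encoding a Formula in Six Matrix Equations

Put $q=2n+m$ and $r=n+1+2q$, so that $r\ge18$. For $\mathbf u,\mathbf v\in\mathbb R^{n+1}$, indexed from 0, consider the $q$ products
$$u_iv_i,\qquad (u_i-u_0)(v_i-v_0),\qquad u_0(v_i+v_j+v_l-v_0).\tag{2}$$
The first two kinds range over $1\le i\le n$, and the third ranges over the triples of $\varphi$. Define $\Phi,\Psi\in\mathbb Z^{q\times(n+1)}$ so that the $k$th product is $(\Phi\mathbf u)_k(\Psi\mathbf v)_k$, and let $\Lambda=\operatorname{diag}(1,\dots,q)$.

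Split $I_r=[S_1\ S_2\ S_3]$ into blocks of $n+1$, $q$ and $q$ columns. Define six pairs of matrices:

| $k$ | $G_k$ | $F_k$ |
|---|---|---|
| 0 | $S_1^\top$ | $S_1$ |
| 1 | $S_1^\top$ | $[S_2\ S_3]$ |
| 2 | $S_2^\top$ | $[S_1\ S_3]$ |
| 3 | $S_3^\top$ | $[S_1\ S_2]$ |
| 4 | $(S_2+S_3)^\top$ | $S_2+S_3$ |
| 5 | $[\Phi\ \ I_q\ \ \Lambda]$ | $[\Psi\ \ \Lambda\ \ I_q]^\top$ |

Coordinates of $\mathbb R^r$ are indexed by $0,\dots,r-1$. For $H\in\mathbb R^{r\times r}$ we write $H_{ij}$ for entries and $H^{ij}=S_i^\top HS_j$ for blocks. Put $\delta=1/(200r^2)$.

**Lemma A.1.**

*(a) If $\varphi$ is satisfiable, there are $\mathbf u,\mathbf v\in\{0,1\}^{n+1}$ and $H$ with $\|H\|_{\max}\le1$, $H_{00}=1$ and $H_{r-1,0}=0$, such that $G_0HF_0=\mathbf u\mathbf v^\top$ and $G_kHF_k=0$ for $1\le k\le5$.*

*(b) If $\varphi$ is unsatisfiable and real $H,\mathbf u,\mathbf v$ satisfy*
$$\|G_0HF_0-\mathbf u\mathbf v^\top\|_{\max}\le\delta,\qquad\|G_kHF_k\|_{\max}\le\delta\quad(1\le k\le5),\tag{3}$$
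*then $H_{00}<1/4$ and $|H_{r-1,0}|\le\delta$.*

*Proof.* For any $\Xi\in\mathbb R^{q\times q}$, the matrix $\hat H=\operatorname{diag}(\mathbf u\mathbf v^\top,\Xi,-\Xi)$ satisfies the equations with $k\le4$, and
$$(G_5\hat HF_5)_{ij}=(\Phi\mathbf u)_i(\Psi\mathbf v)_j+(j-i)\,\Xi_{ij}.\tag{4}$$

(a) For a satisfying assignment $x$, take $\mathbf v=(1,x)$ and $\mathbf u=(1,\mathbf 1-x)$. All products (2) vanish, and $\Phi\mathbf u$ and $\Psi\mathbf v$ have entries in $\{0,\pm1\}$. Take $H=\hat H$ with $\Xi_{ii}=0$ and $\Xi_{ij}=(\Phi\mathbf u)_i(\Psi\mathbf v)_j/(i-j)$ for $i\neq j$.

(b) The conditions $k=1,2,3$ bound all entries of the off-diagonal blocks by $\delta$. These include $H_{r-1,0}$. The condition $k=4$ then gives $\|H^{22}+H^{33}\|_{\max}\le3\delta$. With $\Xi=H^{22}$ we therefore have $\|H-\hat H\|_{\max}\le3\delta$.

The rows of $G_5$ and the columns of $F_5$ have $\ell_1$ norm at most $q+5\le r$. By the diagonal case of (4), each product in (2) has absolute value at most $\delta+3r^2\delta\le1/50$.

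Suppose that $H_{00}\ge1/4$. Then $u_0v_0\ge1/5$. Put $x_i=v_i/v_0$ and $x_i'=u_i/u_0$. Dividing (2) by $u_0v_0$ gives
$$|x_i'x_i|\le\tfrac1{10},\qquad|(x_i'-1)(x_i-1)|\le\tfrac1{10},\qquad|x_i+x_j+x_l-1|\le\tfrac1{10}.$$
One of $|x_i'|$ and $|x_i'-1|$ is at least $1/2$, so $x_i$ is within $1/5$ of $\{0,1\}$. After rounding, each triple has an integer sum within $7/10$ of 1. The rounded assignment satisfies $\varphi$, a contradiction. ∎

### A.3 Construction of the Linear Network

We arrange the six equations along the block diagonal of a transformed output matrix. The first layer will be able to alter entries below this diagonal cheaply, and the second layer entries above it. Only the third layer and the dormant path will have an appreciable effect on the diagonal itself.

**Levels.** Let
$$G=\begin{bmatrix}G_0\\ \vdots\\ G_5\\ I_r\end{bmatrix}\in\mathbb Z^{c\times r},\qquad F=[F_0\ \cdots\ F_5\ \ \mathbf e_0]\in\mathbb Z^{r\times s},\qquad c=3r,\quad s=3r+1 .$$
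Rows of $G$ correspond to classes and columns of $F$ to samples. Each is given a *level*:

- The rows of $G_k$ and the columns of $F_k$ have level $k$, for $0\le k\le5$.
- The first and last rows of the block $I_r$ are the classes $p$ and $t$, respectively. They have level 6, as does column $s$.
- The other rows of $I_r$ have level 7.

Write $\ell_i$ for the level of row $i$ and $\ell'_j$ for that of column $j$. Call an entry $(i,j)$ *critical* if $\ell_i=\ell'_j$. The critical entries of $GHF$ are the blocks $G_kHF_k$, together with
$$(GHF)_{ps}=H_{00},\qquad(GHF)_{ts}=H_{r-1,0}.\tag{5}$$

**Scales.** Put
$$\lambda=2r^2,\quad\varepsilon=r^7,\quad R=\Gamma\varepsilon,\quad K=R^3,\quad\Omega=K^{24},\quad\eta=\Omega^2K^6 .$$
Let $P=\operatorname{diag}(K^{\ell_i})$ and $Q=\operatorname{diag}(K^{\ell'_j})$. Let $G'$ be the first $2r$ rows of $G$, let $\Pi=\operatorname{diag}(I_{2r},0)$, and define
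$$L=\begin{bmatrix}K^{-1}I_{2r}&G'\\0&I_r\end{bmatrix}=[\,0\ \ G\,]+K^{-1}\Pi,\qquad L^{-1}=\begin{bmatrix}KI_{2r}&-KG'\\0&I_r\end{bmatrix}.$$
The entries of $G$ and $F$ are at most $r$ in absolute value. Hence $\|G\|+1$, $\|F\|$ and $\|L\|$ are at most $\lambda$, and $\|L^{-1}\|\le K\lambda$.

**Weights.** Define $\mathbf y\in\mathbb R^c$ by $y_t=1/2$, $y_p=0$ and $y_i=-K^7$ otherwise. Put
$$A=\Omega Q^2,\quad B=\Omega FQ^{-1},\quad C=\Omega P^2,\quad D=\Omega K^{-1}L^{-1}P^{-1},\quad E=K^{-5}PL\,\mathbf y\mathbf 1_s^\top .$$
Since $\lambda s\le K$,
$$\|A\|\le\Omega K^{12},\quad\|B\|,\|D\|\le\Omega K,\quad\|C\|\le\Omega K^{14},\quad\|E\|\le K^{10}.\tag{6}$$
Also $(DC)^{-1}=K\Omega^{-2}P^{-1}L$, so
$$\|(DC)^{-1}\|\le K\lambda\,\Omega^{-2}\le1.\tag{7}$$

The first hidden layer has blocks of sizes $(s,c,1)$, and the second has blocks of sizes $(r,c,1,1)$. The weights are
$$W_1=\begin{bmatrix}A\\0\\0\end{bmatrix},\qquad W_2=\begin{bmatrix}B&0&0\\E&C&0\\0&0&\Omega^2\\0&0&0\end{bmatrix},\qquad W_3=\begin{bmatrix}0&D&0&0\end{bmatrix}.$$
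The entry $\Omega^2$ is the dormant path. The last neuron of the second hidden layer is used only in App. A.5.

**Samples and target.** Take $X=I_s$ and $\mathbf x=\mathbf e_s$. Then
$$Y=DEA=\Omega^2K^{-6}\,\mathbf y\mathbf 1^\top Q^2,\qquad Y\mathbf e_s=\eta\,\mathbf y,$$
so $\mathbf x$ has class $t$ with margin $\eta/2$. The target $\tilde Y=Y+\eta\,\mathbf e_p\mathbf e_s^\top$ assigns it to class $p$ with the same margin. The size and time bounds of Thm. 3.1 follow from these formulae.

### A.4 Proof of Theorem 3.1 for Linear Networks

Let $\Delta\theta$ be any perturbation, and put $\tilde W=(W_3+\Delta_3)(W_2+\Delta_2)(W_1+\Delta_1)$. We name five blocks of the perturbation:

- $U$ and $\mathbf a^\top$ are the second and third block rows of $\Delta_1$;
- $V$ is the $(2,1)$ block of $\Delta_2$;
- $H'$ and $\mathbf b$ are the first and third block columns of $\Delta_3$.

Let $\hat E$ be $W_2$ with every block except $E$ set to zero. Let $W_2'$ be $W_2$ with the entry $\Omega^2$ set to zero. Expanding the product gives
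$$\tilde W-Y=DCU+DVA+H'BA+\Omega^2\mathbf b\mathbf a^\top+\mathcal E,$$
$$\mathcal E=W_3\hat E\Delta_1+\Delta_3\hat EW_1+\Delta_3W_2'\Delta_1+\Delta_3\Delta_2W_1+W_3\Delta_2\Delta_1+\Delta_3\Delta_2\Delta_1 .$$
If only the five named blocks are non-zero, every term of $\mathcal E$ vanishes. For a general perturbation with $\|\Delta\theta\|_{\rm op}\le R$, (6) bounds each of the six terms by $R\,\Omega K^{22}$, so $\|\mathcal E\|\le\Omega^2/K$.

Apply the invertible linear map $\mathcal T(N)=\Omega^{-2}LNQ^{-1}$. With $Z=\mathcal T(\tilde W-Y)$, we obtain
$$Z=K^{-1}PUQ^{-1}+K^{-1}P^{-1}VQ+LH'F+L\mathbf b\mathbf a^\top Q^{-1}+\mathcal T(\mathcal E).\tag{8}$$
The $(i,j)$ entries of the first two terms are $K^{\ell_i-\ell'_j-1}U_{ij}$ and $K^{\ell'_j-\ell_i-1}V_{ij}$.

**Lemma A.2.** *If $\varphi$ is satisfiable, some perturbation supported on the five named blocks has $\tilde W=\tilde Y$ and $\|\Delta\theta\|_2\le9r^5$.*

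*Proof.* Take $H,\mathbf u,\mathbf v$ from Lemma A.1(a), and set
$$H'=\begin{bmatrix}0\\H\end{bmatrix},\qquad\mathbf b=-\begin{bmatrix}0\\S_1\mathbf u\end{bmatrix},\qquad\mathbf a=\begin{bmatrix}\mathbf v\\0\end{bmatrix}.$$
Since $\mathbf a$ is supported on level 0, the third and fourth terms of (8) sum to $GHF-GS_1\mathbf u\mathbf a^\top$. The required value of $Z$ is $\mathcal T(\tilde Y-Y)=L\mathbf e_p\mathbf e_s^\top=G\mathbf e_0\mathbf e_s^\top$. By Lemma A.1(a) and (5), the difference
$$N=G\mathbf e_0\mathbf e_s^\top-GHF+GS_1\mathbf u\mathbf a^\top$$
vanishes at every critical entry.

Set $U_{ij}=K^{1+\ell'_j-\ell_i}N_{ij}$ when $\ell_i>\ell'_j$, and $V_{ij}=K^{1+\ell_i-\ell'_j}N_{ij}$ when $\ell_i<\ell'_j$. Set their other entries to zero. The first two terms of (8) now sum to $N$, so $\tilde W=\tilde Y$.

None of these exponents is positive, so $\|U\|_F^2+\|V\|_F^2\le\|N\|_F^2$. Moreover $\|N\|_F\le\lambda+\lambda^2r+\lambda r\le8r^5$. The other three blocks have total norm at most $3r$. ∎

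**Lemma A.3.** *Suppose that $\varphi$ is unsatisfiable, $\|\Delta\theta\|_{\rm op}\le R$, and $\|(\tilde W-Y)\mathbf e_j\|\le1$ for all $j<s$. Then entry $t$ of $\tilde W\mathbf e_s$ exceeds every other entry by at least $\eta/5$.*

*Proof.* Let $H$ and $\hat{\mathbf b}$ be the last $r$ rows of $H'$ and $\mathbf b$. Let $\mathbf u=-G_0\hat{\mathbf b}$, and let $\mathbf v$ be the level-0 part of $\mathbf a$. At a critical entry, the terms of (8) behave as follows.

1. The first two terms are each at most $R/K$ in absolute value.
2. The third term equals $GHF+K^{-1}\Pi H'F$, so it is within $\lambda R/K$ of $GHF$.
3. At level 0, the fourth term is within $R^2/K$ of $-\mathbf u\mathbf v^\top$. At higher levels, the factor $Q^{-1}$ bounds it by $\lambda R^2/K$.
4. The last term is at most $\lambda/K$ in absolute value.

The total error is at most $5\lambda R^2/K$. By hypothesis, entries of $Z$ outside column $s$ have absolute value at most $\lambda\Omega^{-2}\le\lambda/K$. Since $r\ge18$,
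$$6\lambda R^2/K=12r^2/R\le12r^{-5}\le\delta .$$
Thus (3) holds. Lemma A.1(b) and (5) give
$$Z_{ps}\le\tfrac14+\delta,\qquad|Z_{ts}|\le2\delta .$$

Now $\tilde W\mathbf e_s=\eta\,(\mathbf y+L^{-1}Z\mathbf e_s)$, and rows $p$ and $t$ of $L^{-1}$ are the corresponding rows of the identity. Logit $t$ is therefore at least $\eta(\frac12-2\delta)$, and logit $p$ is at most $\eta(\frac14+\delta)$.

For the remaining classes, (8) gives
$$\|Z\mathbf e_s\|\le R+K^5R+\lambda R+\lambda R^2+1\le2K^5R .$$
Their logits are at most $\eta(-K^7+2\lambda RK^6)\le0$. The margin is at least $\eta(\frac14-3\delta)\ge\eta/5$. ∎

We have $9r^5\le\varepsilon$ and $R=\Gamma\varepsilon$. The feasible sets are closed, so finite minima are attained. The two lemmas therefore prove Thm. 3.1 for linear networks, in both norms.

### A.5 Proof of Theorem 3.1 for Admissible Activations

We keep the weights of App. A.3. Below, $Y$ and $\tilde Y$ still denote the matrices defined there. When $\|\Delta\theta\|_{\rm op}\le R$, each perturbed weight matrix has norm at most $2\Omega^2$.

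**Type (I).** Add the sample $\mathbf 0$ and the biases
$$\boldsymbol\beta_1=K\mathbf 1,\qquad\boldsymbol\beta_2=\Omega^5\mathbf 1,\qquad\boldsymbol\beta_3=-W_3(W_2\boldsymbol\beta_1+\boldsymbol\beta_2).$$
Let $\|\Delta\theta\|_{\rm op}\le R$. Since $W_1$ is entrywise non-negative, the first pre-activation of each sample has entries at least $K-R>0$. Its norm is at most $\Omega^2$. The second pre-activation therefore has entries at least $\Omega^5-2\Omega^4>0$. So $\sigma$ acts as the identity, and
$$h(\mathbf e_j;\theta+\Delta\theta)=h(\mathbf 0;\theta+\Delta\theta)+\tilde W\mathbf e_j,\qquad h(\mathbf 0;\theta)=\mathbf 0 .$$
The target again adds $\eta$ to logit $p$ of $\mathbf e_s$. If $\varphi$ is unsatisfiable, preserving the other samples keeps the output at $\mathbf 0$ equal to zero, and Lemma A.3 applies.

If $\varphi$ is satisfiable, take the perturbation of Lemma A.2, for which $\|\Delta_3\|_F\le2r$. Every output misses its target by the same vector
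$$\boldsymbol\xi=\Delta_3\boldsymbol\beta_2+\big[(W_3+\Delta_3)(W_2+\Delta_2)-W_3W_2\big]\boldsymbol\beta_1 .$$
By (6), $\|\boldsymbol\xi\|\le\Omega^5(2r\sqrt{4r+2}+1)\le\Omega^5r^5$. The last neuron of the second hidden layer has activation $\Omega^5$ on every sample. Setting the last column of $\Delta_3$ to $-\Omega^{-5}\boldsymbol\xi$ removes the error exactly. The total norm is at most $10r^5\le\varepsilon$.

**Type (II).** Let $\alpha=\sigma'(0)$ and take $X=\mu I_s$. Whenever $\|\mathbf z\|,\|N_2\|,\|N_3\|\le2\Omega^2$ and $\mu\Omega^4$ is small enough, Taylor's theorem gives
$$\big\|(\alpha^2\mu)^{-1}N_3\,\sigma(N_2\,\sigma(\mu\mathbf z))-N_3N_2\mathbf z\big\|\le C_\sigma\,\mu\,\Omega^{10},\tag{9}$$
where $C_\sigma$ depends only on $\sigma$. Choose $\mu=c_\sigma\Omega^{-10}$, with a rational constant $c_\sigma>0$ so small that (9) applies and its right side is at most $1/4$.

Measure outputs in units of $\alpha^2\mu$, and let the target add $\eta$ units to logit $p$ of the last sample. By (9), that sample has class $t$ before the addition and class $p$ after it.

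If $\varphi$ is unsatisfiable, let $\|\Delta\theta\|_{\rm op}\le R$ preserve the other samples. Then (9) gives $\|(\tilde W-Y)\mathbf e_j\|\le1/2$ for $j<s$. By Lemma A.3, the last sample keeps a margin of at least $\eta/5-1/2>0$ units.

If $\varphi$ is satisfiable, start from the perturbation of Lemma A.2. Add a vector $\boldsymbol\zeta$ with $\|\boldsymbol\zeta\|\le1$ to column $j$ of $U$. This affects only sample $j$, whose output becomes
$$\tilde Y\mathbf e_j+DC\boldsymbol\zeta+\mathbf f(\boldsymbol\zeta),$$
where $\mathbf f$ is continuous and $\|\mathbf f\|\le1/4$ by (9). Its target is $\tilde Y\mathbf e_j+\mathbf f_0$ for some $\|\mathbf f_0\|\le1/4$. By (7), the map $\boldsymbol\zeta\mapsto(DC)^{-1}(\mathbf f_0-\mathbf f(\boldsymbol\zeta))$ sends the unit ball into itself. Brouwer's theorem gives a fixed point, at which the target is met exactly. Correcting every column in this way gives total norm at most $9r^5+\sqrt s\le\varepsilon$. ∎

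### A.6 Proofs of Remarks 3.3–3.5

**Remark 3.3.** The linearised constraint is solved by $U=(DC)^{-1}(\tilde Y-Y)$. Suppose that it has a solution of norm at most $R$. Repeat the estimates of Lemma A.3 without the terms of order two and three. The term $\mathbf u\mathbf v^\top$ is then absent, so level 0 gives $|H_{00}|\le\delta$. Hence $Z_{ps}\le2\delta$, whereas the target requires $Z_{ps}=1$. For a single perturbed layer the linearised constraint is exact, so the same bound applies.

**Remark 3.4.** Append $M-3$ layers equal to $\omega I$, with $\omega=M\Omega^6$, and measure outputs in units of $\omega^{M-3}$. Lemma A.2 is unaffected. If $\|\Delta\theta\|_{\rm op}\le R$, the output is $(I+\Theta)\tilde W$, where
$$\|\Theta\|\le(1+R/\omega)^M-1\le2R\,\Omega^{-6},\qquad\|\tilde W\|\le\Omega^5 .$$
The output is thus within 1 of $\tilde W$. For unsatisfiable $\varphi$, Lemma A.3 leaves a margin of at least $\eta/5-2>0$ whenever the other samples are preserved.

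**Remark 3.5.** Expanding the product at an optimal perturbation gives $\|\tilde Y-Y\|_F\le(1+\rho)^3-1\le7\rho$. The feasible update $\Delta_1=(W_3W_2)^\dagger(\tilde Y-Y)$ therefore has norm at most $7\kappa\rho$.

For hardness, take $\Gamma=\varepsilon$, so that $K=\Gamma^6$. Divide all weights by $\Omega^2$ and all outputs by $\Omega^6$. This preserves the gap and gives $\|W_l\|\le1$. By (7), the rescaled instance has $\rho\le\lambda K^7/\Omega^2\le1$ and $\kappa\le K\lambda\Omega^2\le K^{50}=\Gamma^{300}$. ∎

## B. Approximable Special Cases: Proofs

### B.1 Two Perturbed Layers

**Lemma B.1.** *Let $J_1,J_2$ be real symmetric matrices. Suppose that $J(\tau)=(1-\tau)J_1+\tau J_2$ has at least $k$ non-negative eigenvalues for every $\tau\in[0,1]$. Then both quadratic forms are non-negative on a common $k$-dimensional subspace.*

*Proof.* Add a small positive multiple of $I$ to both matrices, followed by a smaller generic symmetric perturbation. By compactness of the Grassmannian, it suffices to treat the perturbed pair. We may thus assume that each $J(\tau)$ has at least $k$ positive eigenvalues, that $J_1$ is invertible, and that $J_1^{-1}J_2$ has distinct eigenvalues.

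Eigenvectors for different eigenvalues are orthogonal for both complex bilinear forms. The real space therefore splits into mutually orthogonal lines and planes, with one plane for each non-real conjugate pair.

Consider a plane with eigenvector $\mathbf v$ and eigenvalue $\nu\notin\mathbb R$. Since $J_1$ is invertible, we may scale so that $\mathbf v^\top J_1\mathbf v=1$. On the real vector $z\mathbf v+\bar z\bar{\mathbf v}$, the two forms equal $2\operatorname{Re}(z^2)$ and $2\operatorname{Re}(\nu z^2)$. Each $J(\tau)$ has exactly one positive direction in this plane, and some $z$ makes both forms positive. Select such a vector from every plane.

On a spanning vector of a line, the value of $J(\tau)$ is affine in $\tau$. Select that vector if its value is positive on all of $[0,1]$.

Suppose that $k'>0$ more vectors are needed. The remaining affine functions are positive on sets of the form $[0,a_i)$, $(b_j,1]$ or $\emptyset$, and every $\tau\in[0,1]$ lies in at least $k'$ of these sets. Taking $\tau=0$ and $\tau=1$ shows that there are at least $k'$ sets of each non-empty kind. Order them so that $a_1\ge a_2\ge\cdots$ and $b_1\le b_2\le\cdots$. Then
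$$b_{k'+1-i}<a_i\qquad(1\le i\le k'),$$
since otherwise $\tau=a_i$ would lie in at most $(i-1)+(k'-i)$ sets.

In each such pair, one function decreases, the other increases, and both are positive at some point. A convex combination of them is therefore a positive constant. This gives a vector in the span of the two lines on which both forms are positive. All selected vectors are mutually orthogonal for both forms, so any $k$ of them span the required subspace. ∎

*Proof of Prop. 4.1.* Let the perturbed layers be $i<j$, and write the output as
$$N_2(W_j+\Delta_j)N_1(W_i+\Delta_i)N_0,$$
where $N_0$ includes $X$. For a triple $(\boldsymbol\xi,\mathbf w_1,\mathbf w_2)$ with $\boldsymbol\xi\in\mathbb R^s$, put $\mathbf z_1=N_0\boldsymbol\xi$ and $\mathbf z_2=N_1(W_i\mathbf z_1+\mathbf w_1)$. Let $\mathcal V$ be the space of triples satisfying $N_2(W_j\mathbf z_2+\mathbf w_2)=\tilde Y\boldsymbol\xi$. For $a\ge0$, define two quadratic forms on $\mathcal V$ by
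$$J_k=a^2\|\mathbf z_k\|^2-\|\mathbf w_k\|^2\qquad(k=1,2).$$
We claim that $\rho_{\rm op}\le a$ if and only if every $J(\tau)$, $\tau\in[0,1]$, has at least $s$ non-negative eigenvalues.

Given a feasible perturbation with $\|\Delta\theta\|_{\rm op}\le a$, the triples $(\boldsymbol\xi,\Delta_i\mathbf z_1,\Delta_j\mathbf z_2)$ form an $s$-dimensional subspace of $\mathcal V$ on which both forms are non-negative. This proves one direction.

Conversely, Lemma B.1 supplies an $s$-dimensional subspace on which both forms are non-negative. On it, $\boldsymbol\xi=\mathbf 0$ forces $\mathbf z_1,\mathbf w_1,\mathbf z_2,\mathbf w_2$ to vanish in turn, so it projects bijectively onto $\mathbb R^s$. The assignments $\mathbf z_k\mapsto\mathbf w_k$ are well-defined linear maps of norm at most $a$. Extending them by zero on the orthogonal complements of their domains gives feasible $\Delta_i,\Delta_j$. This proves the claim. Both maps have rank at most $s$, which gives $\rho\le\sqrt{2s}\,\rho_{\rm op}$.

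Finally, express the forms in a rational basis of $\mathcal V$. By Descartes' rule, the inertia of $J(\tau)$ is determined by the signs of the coefficients of its characteristic polynomial. These coefficients are polynomials in the two variables $(a,\tau)$, of polynomial degree and bit size. A sign-invariant cylindrical decomposition in two variables can be computed in polynomial time (Collins, 1975). It yields $\rho_{\rm op}$ as an algebraic number, or shows that the problem is infeasible. ∎

### B.2 No Preserved Samples

*Proof of Prop. 4.2.* If $\|\Delta\theta\|_{\rm op}\le a r_*$, expanding the product shows that $m_i$ changes by at most
$$\sum_{I\ne\emptyset}c_{i,I}(ar_*)^{|I|}\le m_i\big((1+a)^M-1\big).$$
This is less than $m_i$ when $a<2^{1/M}-1$, which proves the lower bound.

For the upper bound, take $(i,I)$ attaining $r_*$, and fix a leading singular pair of each of the $|I|+1$ pieces. For $l\in I$, let $N_l$ be the rank-one matrix of norm 1 that maps the left singular vector of the preceding piece to the right singular vector of the following piece. Replacing each $W_l$, $l\in I$, by $N_l$ then makes the product equal to $c_{i,I}$.

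For $\xi\in\{\pm1\}^I$, let $f(\xi)$ be the value of $m_i$ under the perturbation $\Delta_l=r_*\xi_lN_l$. Averaging over uniform signs gives
$$\mathbb E f=m_i,\qquad\mathbb E\Big[f\prod_{l\in I}\xi_l\Big]=c_{i,I}\,r_*^{|I|}=m_i .$$
Thus $f$ has mean zero over the sign vectors with product $-1$, and one of them has $f(\xi)\le0$. ∎
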